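# Symmetric Epistemic Gossip on Directed Rings and the Least Prime Factor of the Ring Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many calls are needed to gossip on a directed ring of $n$ agents who all run the same knowledge-based program, up to rotation. In the framework of Apt, Grossi and van der Hoek the answer is governed by the least prime factor $p$ of $n$. In the worst case, the best correct and terminating protocol of this kind makes $(p-1)n^2/p^2+O(n\log p)$ calls in the push-pull mode and $n^2/p+O(n\log p)$ calls in the push mode. For prime $n$ the optimum is $\Theta(n\log n)$ in both modes. The upper bounds are attained by one protocol, whose guards depend on $n$ and use no nested knowledge. The lower bounds hold for guards of any depth. In the pull mode no protocol of this kind is both correct and terminating.

## 1 Introduction

In the gossip problem each of $n$ agents starts with a secret, and the agents make pairwise calls until everybody has all the secrets. When calls are two-way and a planner may connect any two agents, $2n-4$ calls are necessary and sufficient for $n\ge 4$ [14]. In an *epistemic gossip protocol* [6, 2] there is no planner. Each agent decides whether to call on the basis of what he knows, and the permitted calls may happen in any order.

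Apt, Grossi and van der Hoek [2] proposed four such protocols, R1–R4, for agents on a directed ring. All four are *symmetric*: the agents run the same program up to rotation. Protocol R4 is correct and terminates in the push-pull and push modes, but it can make quadratically many calls. None of the four terminates in the pull mode. This raises the question whether these are defects of the four protocols or consequences of symmetry.

Later work established decidability of correctness and termination for guards without nested knowledge [4]. It also showed that $2n-3$ calls can be achieved when neither a ring nor symmetry is imposed [5]. We know of no earlier work on the number of calls that symmetric ring protocols require. In the related setting of asynchronous message passing, collecting all inputs on an anonymous ring takes $\Theta(n^2)$ messages, whatever the factors of $n$ [7].

**Contribution of the paper and outline.** We show that the cost of symmetry depends on the least prime factor $p$ of $n$. For instance, the optimal worst-case number of push-pull calls is $n^2/4+O(n)$ for even $n$, is $2n^2/9+O(n)$ for odd multiples of $3$, and is $\Theta(n\log n)$ for primes. Section 2 recalls the framework and states the main theorem. Section 3 gives a protocol that attains the upper bounds by strengthening the guard of R4. Section 4 gives the lower bounds and the impossibility result for the pull mode. All proofs are in the appendix.

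Several ideas come from distributed computing. Periodic executions are a standard obstacle to breaking symmetry [1, 7]. Burns and Pachl [9] showed, for self-stabilization, that a ring of prime size escapes this obstacle when processes move one at a time, because distances between tokens can then be compared. Elimination of candidates by comparison with their neighbours underlies the election algorithms of [10, 13]; for anonymous rings with inputs see [11]. Our logarithmic lower bound adapts the doubling argument of Burns [8], and one counting argument uses running minima and maxima of a permutation, as in [12].

These election algorithms do not carry over directly to gossip protocols. A call transmits all the caller's secrets and nothing else, so it cannot carry a label or a phase number. An agent has no memory beyond what epistemic formulas express. Moreover, a token that has not yet been passed on is overwritten when the next one arrives.

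## 2 Gossip protocols over directed rings

We follow [2]. Throughout, $n\ge 3$ is the number of agents, $p$ is the least prime factor of $n$, and logarithms are binary. All intervals are intervals of integers.

### 2.1 Syntax

The agents are the residues modulo $n$, and any integer $x$ names the agent $x \bmod n$. His secret is $S_x$. The only call he can make is to $x+1$, and we denote it by $e_x$. In the **push** mode the callee receives the caller's secrets. In the **pull** mode the caller receives the callee's secrets. In the **push-pull** mode both happen. Each protocol uses a single mode.

Formulas are given by
$$\phi ::= F_xS_a \mid \neg\phi \mid \phi\wedge\phi \mid K_x\phi .$$
Here $F_xS_a$ says that $x$ is familiar with $S_a$, and $K_x\phi$ says that $x$ knows $\phi$. A **guard** for $x$ is a Boolean combination of formulas $K_x\phi$. It may also use $F_xS_a$, which is equivalent to $K_xF_xS_a$.

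A **protocol** assigns to each agent $x$ a program $*[\psi_x\to e_x]$, where $\psi_x$ is a guard for $x$. It is **symmetric** if $\psi_{x+1}$ arises from $\psi_x$ by adding $1$ to all indices of agents and secrets. The guards may depend on $n$.

### 2.2 Semantics

Initially each agent is familiar only with his own secret. An agent familiar with all secrets is an **expert**.

Let $\mathbf c$ be a finite sequence of calls over the ring. The **view** of $x$ in $\mathbf c$ lists in order the calls that involve $x$, each with the set of secrets that $x$ has after it. Both participants notice a call, in every mode (see also [3]). We write $\mathbf c\sim_x\mathbf d$ if $x$ has the same view in $\mathbf c$ and $\mathbf d$. This is the relation of [2] with its inductive definition unfolded.

The formula $K_x\phi$ is true after $\mathbf c$ if $\phi$ is true after every $\mathbf d\sim_x\mathbf c$. Here $\mathbf d$ ranges over all finite call sequences over the ring, so the agents know the ring but not the protocol.

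Agent $x$ is **enabled** after $\mathbf c$ if $\psi_x$ is then true, and **disabled** otherwise. The **computation tree** has the empty sequence as its root, and a node $\mathbf c$ has the child $\mathbf c.e_x$ whenever $x$ is enabled after $\mathbf c$. A **computation** is a maximal path from the root. Rotations preserve the semantics, which gives the following.

**Fact 2.1.** *In a symmetric protocol, whether an agent is enabled depends only on his view, and it does so in the same way for all agents, up to rotation.*

It helps to unroll the ring. For every integer $x$ we keep two integers $L(x)$ and $R(x)$, both initially equal to $x$. The call $e_i$ acts as follows, simultaneously for all $x\equiv i \pmod n$:

- in the push and push-pull modes it sets $L(x+1):=L(x)$;
- in the pull and push-pull modes it sets $R(x):=R(x+1)$.

Put $s(x)=R(x)-L(x)+1$. Induction on the call sequence gives the next fact.

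**Fact 2.2.**

1. *The functions $L$ and $R$ are nondecreasing in $x$ and commute with the shift by $n$. The interval $[L(x),R(x)]$ contains $x$ and never shrinks.*
2. *Agent $x$ is familiar exactly with the secrets $S_a$ for $a\in[L(x),R(x)]$. So he is an expert iff $s(x)\ge n$. If he is not an expert, his set of secrets determines $L(x)$ and $R(x)$.*

### 2.3 Correctness and cost

A protocol is **correct** if all agents are experts at every leaf of its computation tree. It **terminates** if it has no infinite computation. The **cost** of a terminating protocol is the largest number of calls in one of its computations. This number is finite by König's lemma.

**Theorem 2.3.** *Let $n\ge3$ have least prime factor $p$.*

1. *Let $\kappa=1/p$ in the push mode and $\kappa=(p-1)/p^2$ in the push-pull mode. In either mode, the least cost $C(n)$ of a symmetric, correct and terminating protocol on the directed ring satisfies*
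$$\kappa n^2+\tfrac14\, n\log p-4n\ \le\ C(n)\ \le\ \kappa n^2+9\,n\log p+16n .$$
2. *In the pull mode no symmetric protocol on the directed ring is both correct and terminating.*

For composite $n$ we have $p\le\sqrt n$, so $C(n)=(1+o(1))\kappa n^2$ as $n$ grows through the composite numbers. For prime $n$ we have $\kappa n^2\le n$, so $C(n)=\Theta(n\log n)$.

## 3 A symmetric protocol

In this section the mode is push or push-pull.

**Ring protocol R4.** This protocol of [2] uses the guard
$$G_x:=\bigvee_{a=1}^n\bigl(F_xS_a\wedge\neg K_xF_{x+1}S_a\bigr).$$

**Lemma 3.1.**

1. *If $x$ has a secret that $x+1$ lacks, then $G_x$ is true.*
2. *If $x$ is not an expert and $G_x$ is true, then $L(x)<L(x+1)$.*
3. *Once $x$ has made a call as an expert, $G_x$ is false forever.*

The cost of R4 is at least $n(n-1)/2$. Indeed, for $a=n-1,\dots,1$ in turn, perform $e_a,e_{a+1},\dots,e_{n-1}$. Each of these calls brings $S_a$ to a new agent.

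Without symmetry this waste is easy to avoid. With the guards $G_x\wedge F_xS_1$ the computation begins with $e_1,\dots,e_{n-1}$. From then on only experts call, at most once each, until everybody is an expert. This takes fewer than $2n$ calls.

**Tokens.** We say that $x$ **holds the token** $L(x)$, and that he **forwards** it when he calls. So $L(x+1)$ is the last token forwarded by $x$, or is $x+1$ if $x$ has not called. Tokens move forward, and a token disappears when its last holder receives another one. The formula
$$\mathit{Alive}_a:=\bigvee_{y=1}^n\bigl(F_yS_a\wedge\neg F_yS_{a-1}\bigr)$$
is true iff some non-expert holds $a$. For a non-expert $x$ let
$$V(x):=\{\,b\in(L(x),x] \;:\; \neg K_x\neg \mathit{Alive}_b \text{ is true}\,\}.$$
These are the tokens ahead of his own, up to $x$, that he considers possibly alive. The set $V(x)$ serves as an imperfect memory.

**Lemma 3.2.** *Suppose that $x$ is not an expert and has so far made $k$ calls, forwarding the tokens $t_1\ge\dots\ge t_k$.*

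1. *$V(x)\subseteq\{t_1,\dots,t_k\}$.*
2. *$V(x)$ contains every $b\in(L(x),x]$ for which $\mathit{Alive}_b$ is true.*
3. *Suppose that $s(x)\le n-2$ and $t_j>L(x)$. If $j=k$, or if $x+1$ made a call before call number $j+1$ of $x$, then $t_j\in V(x)$.*

**Definition 3.3.** Let $x$ be a non-expert, let $b_0=L(x)$ and let $V(x)=\{b_1<\dots<b_k\}$. The **gap sequence** of $x$ is $(g_1,\dots,g_k)$, where $g_i=b_i-b_{i-1}$. A sequence $(g_1,\dots,g_k)$ is **blocking** if one of the following holds:

- **(B1)** $k\ge2$, $g_1<p$ and $g_1\le g_2$;
- **(B2)** $k\ge4$, $g_1<p$ and $2^{u+1}>g_1>g_2>g_3>g_4\ge 2^u$ for some integer $u$.

Agent $x$ is **blocked** if he is not an expert and his gap sequence is blocking.

Every extension of a blocking sequence is blocking. That $x$ is blocked is expressed by the guard
$$\mathit{Block}_x:=\bigvee_{(a,V)}\Bigl(F_xS_a\wedge\neg F_xS_{a-1}\wedge\bigwedge_{b\in V}\neg K_x\neg \mathit{Alive}_b\wedge\bigwedge_{b\in(a,x]\setminus V}K_x\neg \mathit{Alive}_b\Bigr).$$
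The disjunction ranges over all $a\in[x-n+2,x]$ and $V\subseteq(a,x]$ such that the consecutive differences of $\{a\}\cup V$ form a blocking sequence.

**Ring protocol R5.** The program of agent $x$ is
$$*[\,G_x\wedge\neg \mathit{Block}_x\to e_x\,].$$
In words, an agent behaves as in R4, except that he withholds a token which follows closely behind a certain pattern of other tokens. The protocol is symmetric and has no nested knowledge operators.

**Example 3.4.** Let $n\in\{9,10\}$. The sequence
$$e_5,e_6,\quad e_3,e_4,e_5,\quad e_1,e_2,e_3,e_4$$
is permitted by R5 in both modes. After it agent $5$ holds token $1$, and $V(5)=\{3,5\}$ by Lemma 3.2. His gap sequence is $(2,2)$. For $n=9$ he is blocked: a pattern of period $2$ cannot continue around the whole ring. For $n=10$ it can, and he is enabled.

The main difficulty is to show that the agents never withhold all the tokens, even though they may react to tokens that have already disappeared.

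**Proposition 3.5.** *In the push and push-pull modes R5 terminates and is correct.*

Condition (B1) forces the gaps below $p$ to decrease, and (B2) forces them to decrease geometrically. This limits the number of calls of each agent.

**Proposition 3.6.** *In the push and push-pull modes each agent makes at most $n/p+3\lceil\log p\rceil+3$ calls in any computation of R5.*

This gives the upper bound of Theorem 2.3 for the push mode. In the push-pull mode secrets also travel backwards, which lowers the leading constant.

**Proposition 3.7.** *In the push-pull mode the cost of R5 is at most $\frac{p-1}{p^2}n^2+9n\log p+16n$.*

## 4 Lower bounds

**The push and push-pull modes.** Fix a symmetric, correct and terminating protocol in one of these modes. We use its guards only through Fact 2.1.

For $m\le n$, an **$m$-run** is a node of the computation tree that uses only the calls $e_1,\dots,e_{m-1}$. It thus involves only the agents $1,\dots,m$. Let $M(m)$ be the greatest length of an $m$-run.

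**Lemma 4.1.** $M(p)\ge\frac14\,p\log p-2p$.

So many calls can be spent inside each block of $p$ consecutive agents before any secret leaves its block. The computation can then be continued periodically, so that each later step is repeated in all $n/p$ blocks.

**Proposition 4.2.** *The protocol has cost at least $\kappa n^2+\frac14 n\log p-4n$, with $\kappa$ as in Theorem 2.3.*

**The pull mode.** A pull call is **void** if its caller is already an expert. Both participants notice such a call, but it changes the truth of no formula.

**Lemma 4.3.** *In the pull mode, two call sequences that coincide after deletion of their void calls satisfy the same formulas.*

Hence in a terminating pull protocol an expert never calls. Apt and Wojtczak [5] made the corresponding observation for push-pull protocols with propositional guards. Here the guards are arbitrary.

**Proposition 4.4.** *In the pull mode no symmetric protocol is both correct and terminating.*

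In the pull mode R3 and R4 terminate only under a fairness assumption [2]. Proposition 4.4 shows that no correct symmetric protocol terminates unconditionally.

Theorem 2.3 follows from Propositions 3.5–3.7, 4.2 and 4.4. Table 1 lists some cases.

| Mode | $n$ even | $n$ odd and $3\mid n$ | $n$ prime |
|---|---|---|---|
| push-pull | $n^2/4+O(n)$ | $2n^2/9+O(n)$ | $\Theta(n\log n)$ |
| push | $n^2/2+O(n)$ | $n^2/3+O(n)$ | $\Theta(n\log n)$ |
| pull | no protocol | no protocol | no protocol |

*Table 1: Least cost of a symmetric, correct and terminating protocol on the directed ring.*

## 5 Conclusions

On a directed ring, symmetry raises the optimal number of push or push-pull calls from linear to $\Theta(n^2/p+n\log n)$. Knowledge without nesting suffices to reach this optimum, including its leading constant for composite $n$. In the pull mode symmetry is incompatible with correctness and termination at every depth of nesting.

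Three questions remain. First, for prime $n$, Propositions 3.6 and 4.2 place $C(n)$ between $\frac14n\log n-O(n)$ and $3n\log n+O(n)$, and we do not know the right constant. Second, one can ask the same question on other Cayley digraphs, where the least index of a proper subgroup is the natural counterpart of $p$. Third, our agents do not know the protocol. The proof of Lemma 4.3 uses this, so the pull mode may behave differently when the protocol is common knowledge.

## Appendix

By Fact 2.2, the view of a non-expert $x$ determines all past and present values of $L(x)$ and $R(x)$. It therefore also determines the tokens he has forwarded and the value of $L(x+1)$. We use this in the first two proofs.

**Proof (of Lemma 3.1).** Part 1 holds because $\sim_x$ is reflexive.

For part 2, suppose that $L(x)=L(x+1)$. Then this equality holds after every sequence in which $x$ has the same view. Since $R(x)\le R(x+1)$, agent $x$ knows that $x+1$ has all his secrets, and $G_x$ is false.

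For part 3, in every sequence with the same view $x$ made that call as an expert. So he knows that $x+1$ is an expert. $\square$

**Proof (of Lemma 3.2).** Let $\mathbf c$ be the current sequence. Part 2 holds because $\sim_x$ is reflexive.

For part 1, let $b\in V(x)$. After some $\mathbf d\sim_x\mathbf c$ there is a $y$ with $L(y)=b>L(x)$, and then $y>x$ by monotonicity. A token $b\le x$ can reach a position beyond $x$ only by being forwarded by $x$. So $x$ forwarded $b$ in $\mathbf d$, and hence in $\mathbf c$.

For part 3, let $[\ell,r]$ be the current interval of $x$. Since $s(x)\le n-2$, the agents $\ell,\dots,r+2$ are distinct. We construct $\mathbf d\sim_x\mathbf c$ after which $r+2$ is a non-expert holding $t_j$.

Start with the calls in the view of $x$ and insert further calls, none involving $x$, as described below. Only $e_\ell,\dots,e_{r+1}$ are used, so $e_{\ell-1}$ and $e_{r+2}$ never occur. Hence the values of $L$ on $[\ell,x]$ depend only on the calls $e_\ell,\dots,e_{x-1}$. Likewise, the values of $R$ on $[x,r+2]$ depend only on the calls $e_x,\dots,e_{r+1}$.

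*The left side.* Consider a call $e_{x-1}$ after which $L(x)=\lambda$ in $\mathbf c$. Insert just before it the ascending sequence $e_\lambda,\dots,e_{x-2}$, which may be empty. The successive values of $\lambda$ do not increase, so $e_{\lambda-1}$ has not yet occurred and $L(\lambda)=\lambda$. The call $e_{x-1}$ therefore gives $L(x)=\lambda$ in $\mathbf d$ as well.

*The token.* Just after call number $j$ of $x$, insert the ascending sequence $\sigma=(e_{x+1},\dots,e_{r+1})$.

*The right side.* In the push mode $R(x)=x$ always, and nothing more is inserted. In the push-pull mode let $r_h$ be the value of $R(x)$ after call number $h$ of $x$ in $\mathbf c$. Thus $x+1\le r_1\le\dots\le r_k=r$.

For $h\le j$, insert the descending sequence $e_{r_h-1},\dots,e_{x+1}$, possibly empty, just before call number $h$ of $x$. By induction, after that call
$$R(y)=\max(r_h,y)\qquad\text{for } y\in[x,r+2].$$
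After $\sigma$ we then have, with $h=j$,
$$R(y)=\max(r_h,y+1)\qquad\text{for } y\in[x,r+1].\tag{1}$$

For $h>j$ the hypothesis on $x+1$ gives $r_h\ge x+2$. Insert the descending sequence $e_{r_h-2},\dots,e_{x+1}$, possibly empty, just before call number $h$ of $x$. By (1) for $h-1$ we have $R(r_h-1)=r_h$. The inserted calls and $e_x$ copy this value to all of $[x,r_h-1]$, so (1) holds for $h$.

Thus $x$ has the same interval in $\mathbf d$ as in $\mathbf c$ after each call involving him, and $\mathbf d\sim_x\mathbf c$. Agent $r+2$ takes part only in the last call of $\sigma$, so his final interval is $[t_j,r+2]$. Since $t_j>\ell$, it has at most $n-1$ elements. So $\mathit{Alive}_{t_j}$ is true after $\mathbf d$. $\square$

**Proof (of Proposition 3.5).**

$\boxed{\text{Termination}}$ By Lemma 3.1(2), the tokens that $x$ forwards as a non-expert strictly decrease. So the values of $s(x)$ just before these calls strictly increase, and they are less than $n$. By Lemma 3.1(3), $x$ calls at most once as an expert.

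$\boxed{\text{Correctness}}$ Consider a leaf. It is not the root, since initially every agent is enabled. An expert is not blocked, so by Lemma 3.1(1) his successor at the leaf is an expert too. It therefore suffices to derive a contradiction from the assumption that the leaf has no expert.

Let $\dots<a_0<a_1<\dots$ be the values of $L$, and put $\gamma_i=a_{i+1}-a_i$. All formulas $\mathit{Alive}_{a_i}$ are true. The set of the $a_i$ is invariant under the shift by $n$, so the sequence $(\gamma_i)$ is periodic.

Fix $i$ and let $x$ be the largest integer with $L(x)=a_i$. Then $L(x+1)=a_{i+1}$. Agent $x$ has the secret $S_{a_{i+1}-1}$, and the non-expert $x+1$ lacks it. So $G_x$ is true, and $x$ must be blocked. Let $V(x)=\{b_1<\dots<b_k\}$, with gap sequence $(g_1,\dots,g_k)$, where $k\ge 2$.

By Lemma 3.2(1), $x$ has made a call. So $a_{i+1}=L(x+1)$ is the least token he has forwarded, and $a_{i+1}\le x$. Parts 1 and 2 of Lemma 3.2 now give $b_1=a_{i+1}$. Part 2 also shows that
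$$\text{no } a_h \text{ lies strictly between two consecutive elements of } V(x).\tag{2}$$
In particular
$$\gamma_i=g_1<p\qquad\text{and}\qquad \gamma_{i+1}\ge g_2.\tag{3}$$

$\boxed{\text{Case 1}}$ All $\gamma_i$ are equal.

Their common value divides $n$ and is less than $p$, so it is $1$. Then $L$ induces a surjection, and hence a bijection, of the residues modulo $n$. But if $e_y$ was the last call, then $L(y)=L(y+1)$. This is a contradiction.

$\boxed{\text{Case 2}}$ The $\gamma_i$ are not all equal.

Choose $u$ with $2^u\le\max_i\gamma_i<2^{u+1}$. Call $i$ a *descent* if $\gamma_i\ge2^u$ and $\gamma_i>\gamma_{i+1}$. By periodicity some maximal gap is followed by a smaller one, so a descent exists.

Let $i$ be a descent and use the notation above. By (3), $g_1>g_2$, so (B1) fails and (B2) holds. Since $g_1=\gamma_i$, it holds with the chosen $u$.

If $a_{i+2}\ne b_2$, then $a_{i+2}\ge b_3$ by (2). This gives $\gamma_{i+1}\ge g_2+g_3\ge2^{u+1}$, which is impossible. So $a_{i+2}=b_2$. In the same way, $a_{i+3}\neq b_3$ would give $\gamma_{i+2}\ge g_3+g_4\ge 2^{u+1}$. So $a_{i+3}=b_3$.

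Hence $\gamma_{i+1}=g_2>g_3=\gamma_{i+2}$ and $\gamma_{i+1}\ge 2^u$, so $i+1$ is a descent as well. By induction $\gamma_i>\gamma_{i+1}>\gamma_{i+2}>\cdots$, a contradiction. $\square$

**Proof (of Proposition 3.6).** Fix a computation of R5. A call by $y$ is *early* if $s(y)\le n-2$ just before it. The early calls of an agent precede his other calls. By the termination argument he makes at most two other calls: one with $s(y)=n-1$ and one as an expert.

For an integer $y$, let $T_y$ be the set of tokens that $y$ forwards in early calls. He makes exactly $|T_y|$ early calls. An element $a$ of a set $T$ of integers is *crowded* in $T$ if $T$ meets $(a,a+p)$. Put $\beta=3\lceil\log p\rceil+1$. We claim that
$$T_y \text{ has at most } \beta \text{ crowded elements.}\tag{4}$$

We may assume that $y$ makes a call. Let $x=y-1$, and let $t_1>\dots>t_k$ be the tokens of the early calls of $x$. Let $j_0$ be the number of calls of $x$ before the first call of $y$, or $1$ if that number is $0$. Put $U=\{t_j: j_0\le j\le k\}$.

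In an early call $y$ forwards either the token $y$ or the token of the latest call of $x$. That call of $x$ has number at least $j_0$. It is early, because after it the interval of $y$ contains that of $x$. Hence
$$T_y\subseteq U\cup\{y\}\subseteq T_{y-1}\cup\{y\}.\tag{5}$$

Let $j_0<h\le k$, and consider the moment just before call number $h$ of $x$. Then $L(x)=t_h$, and parts 1 and 3 of Lemma 3.2 give
$$\{t_{j_0},\dots,t_{h-1}\}\subseteq V(x)\subseteq\{t_1,\dots,t_{h-1}\}.$$
So the gap sequence of $x$ begins with the consecutive differences of $t_h<t_{h-1}<\dots<t_{j_0}$. Since $x$ is not blocked, these differences do not form a blocking sequence.

Now list $U$ in increasing order and consider its consecutive differences. We have shown that no suffix of this list of differences is blocking. By (B1), a difference below $p$ can only be followed by a smaller one. So the differences below $p$ form a strictly decreasing suffix. By (B2), at most three of them lie in any one interval $[2^u,2^{u+1})$. Exactly $\lceil\log p\rceil$ such intervals meet $[1,p-1]$.

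Thus $U$ has at most $3\lceil\log p\rceil$ crowded elements. Adding the larger element $y$ creates at most one more, and passing to a subset creates none. This proves (4).

The elements of $T_y$ that are not crowded are at least $p$ apart, and they lie among $n$ consecutive integers. Since $p$ divides $n$, there are at most $n/p$ of them. So $y$ makes at most $n/p+\beta+2$ calls. $\square$

**Proof (of Proposition 3.7).** We keep the notation of the previous proof. Let $\operatorname{len}(a)$ be the number of integers $y$ with $a\in T_y$. By (5), these integers form the interval $[a,a+\operatorname{len}(a))$. The function $\operatorname{len}$ has period $n$, and the total number of early calls is $\sum_{a=1}^n\operatorname{len}(a)$.

Let $D$ be the set of all $a$ such that $\operatorname{len}(a)>\operatorname{len}(b)$ whenever $0<|a-b|<p$. This set is invariant under the shift by $n$, and its elements are at least $p$ apart. So $m:=|D\cap[1,n]|\le n/p$.

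$\boxed{\text{Tokens outside } D}$ Let $a\notin D$. Choose $b$ with $0<|a-b|<p$ and $\operatorname{len}(b)\ge\operatorname{len}(a)$. Of the integers $y$ with $a\in T_y$, all but at most $\min(\operatorname{len}(a),p)$ also have $b\in T_y$. For such a $y$, the token $a$ is either crowded in $T_y$ or the successor in $T_y$ of a crowded element. By (4), each $T_y$ has at most $2\beta$ such elements.

Moreover, all elements of $T_y\cap(y-p,y]$ except the largest are crowded. Hence
$$\sum_{a=1}^n\min(\operatorname{len}(a),p)=\sum_{y=1}^n\bigl|T_y\cap(y-p,y]\bigr|\le(\beta+1)n .$$
Together these estimates give
$$\sum_{a\in[1,n]\setminus D}\operatorname{len}(a)\le(3\beta+1)n.\tag{6}$$

$\boxed{\text{Tokens in } D}$ Place a card $w(x)$ at each integer $x$, with $w(x)=x$ initially. When a call $e_i$ is made with $L(i)<L(i+1)$, swap the cards at $x$ and $x+1$ for all $x\equiv i\pmod n$. Other calls move no cards. By Lemma 3.1(2), every early call causes a swap. At all times
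$$L(x)=\min_{y\ge x}w(y)\qquad\text{and}\qquad R(x)\ge\max_{y\le x}w(y).\tag{7}$$

Indeed, assume (7) and $L(x)<L(x+1)$. Then $w(x)=L(x)$, and this card is smaller than all cards to its right. Among the minima, the swap changes only those at $x+1$ and its translates, and the new minimum at $x+1$ is $L(x)$. Among the maxima, it changes only those at $x$ and its translates. The new maximum at $x$ is at most $R(x+1)$, which is the new value of $R(x)$.

If a swap moves card $a$ to the right and card $b$ to the left, we say that $a$ *passes* $b$. Then $a$ is the forwarded token and $a<b$. Consequently, once a larger card is to the left of a smaller one, it stays to its left. So $a$ passes $b$ at most once. After that $b$ passes no card, since it always has a smaller card to its right.

Let $\Pi$ be the set of pairs $(a,b)$ such that $a\in D$ and $a$ passes $b$ in an early call other than the last early call that forwards $a$. Each $a\in D$ is the first component of exactly $\operatorname{len}(a)-1$ pairs. For $a\in D$ put
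$$\rho(a)=\max\bigl(\{a\}\cup\{b:(a,b)\in\Pi\}\bigr).$$

Let $(a,b)\in\Pi$, and let $z>a$ be a card lying to the left of $a$ just after $a$ passes $b$. Later some $y$ forwards $a$ in an early call. Just before that call $L(y)=a$, and $R(y)\ge z$ by (7). Since $s(y)\le n-2$, we get $z<a+n$.

Taking $z=b$ shows that $\rho(a)<a+n$ for every $a\in D$. If $b\in D$, we may also take $z=\rho(b)$, because this card is either $b$ or a card that $b$ passed earlier. Hence
$$(a,b)\in\Pi\ \text{ and }\ b\in D\quad\Longrightarrow\quad \rho(b)-n<a<b.\tag{8}$$

Charge a pair $(a,b)\in\Pi$ to $a$ if $b\notin D$, and to $b$ if $b\in D$. By (8) and periodicity, the number of pairs charged to a given $b\in D$ is at most
$$\bigl|(b,\rho(b)]\setminus D\bigr|+\bigl|(\rho(b),b+n)\cap D\bigr| .$$
No two elements of $D$ are adjacent, and $b+n\in D$. So $z\mapsto z+1$ maps the second set injectively into $(\rho(b),b+n)\setminus D$. The charge of $b$ is therefore at most $|(b,b+n)\setminus D|=n-m$.

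The charging rule commutes with the shift by $n$. Counting pairs modulo this shift, and using $m\le n/p\le n/2$, we obtain
$$\sum_{a\in[1,n]\cap D}\operatorname{len}(a)\le m(n-m)+m\le\frac{p-1}{p^2}\,n^2+\frac n2.\tag{9}$$

At most $2n$ calls are not early. Adding these to (6) and (9) bounds the number of calls by
$$\frac{p-1}{p^2}\,n^2+\Bigl(9\lceil\log p\rceil+\frac{13}{2}\Bigr)n\ \le\ \frac{p-1}{p^2}\,n^2+9n\log p+16n.\qquad\square$$

**Proof (of Lemma 4.1).** The function $M$ is nondecreasing. After a longest $m$-run the agents $1,\dots,m-1$ are disabled. By Fact 2.1, rotated copies of runs can be performed one after another on disjoint segments of the ring.

By correctness the root is not a leaf. So by symmetry all agents are initially enabled, and $M(2)\ge1$. The lemma is trivial for $p\le 2^8$, so assume $p>2^8$. We first show that
$$M(2m+2)\ge2M(m)+m\qquad\text{for } 2\le m\le\sqrt n.\tag{10}$$

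Let $q=\lfloor n/m\rfloor$. Then $q\ge m$ and $q\ge3$, so the ring can be cut into $q$ consecutive segments $I_1,\dots,I_q$, each with $m$ or $m+1$ agents. We read their indices modulo $q$. Perform a longest run on each segment, and let $\mathbf c$ be the resulting node. At $\mathbf c$ only the last agents of the segments can be enabled.

For each $j$ define a continuation $\mathbf w_j$ of $\mathbf c$. Let $J_j$ consist of the last agent of $I_j$, followed by all agents of $I_{j+1}$ except the last. Take the agents of $J_j$ in this order, and let each call until he is disabled. This process ends because the protocol terminates.

After $\mathbf c.\mathbf w_j$ all agents of $J_j$ are disabled, since none is involved in a call after his turn. Moreover, if one of them makes no call, then the later ones keep their views from $\mathbf c$ and make no call either.

Suppose that no $\mathbf w_j$ involves the last agent of $I_{j+1}$. Then $\mathbf w_j$ involves only agents of $J_j$, and the sets $J_j$ partition the ring. So $\mathbf c.\mathbf w_1\cdots\mathbf w_q$ is a node at which each agent of $J_j$ has the same view as at $\mathbf c.\mathbf w_j$. This node is therefore a leaf. But the agents of $J_j$ have only secrets from $I_j\cup I_{j+1}$, and $q\ge3$. This contradicts correctness.

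So some $\mathbf w_j$ involves the last agent of $I_{j+1}$. Then all agents of $J_j$ call in $\mathbf w_j$, and there are at least $m$ of them. The runs on $I_j$ and $I_{j+1}$, followed by $\mathbf w_j$, form a rotated run on at most $2m+2\le n$ agents. Its length is at least $2M(m)+m$, which proves (10).

Put $m_t=2^{t+2}-2$, so that $m_0=2$ and $m_{t+1}=2m_t+2$. As long as $m_t\le\sqrt p$, induction using (10) gives
$$M(m_t)\ge(2t-1)2^t+2 .$$
Take the largest $t$ with $m_t\le\sqrt p$. Then $2^{t+3}>\sqrt p$, so $2t-1>\log p-7>0$. Also $2^t\ge m_t/4$. Performing longest runs on $\lfloor p/m_t\rfloor$ disjoint segments of $[1,p]$, each with $m_t$ agents, yields
$$M(p)\ \ge\ \tfrac14\,(p-\sqrt p)(\log p-7)\ \ge\ \tfrac14\,p\log p-2p ,$$
where the last step uses $\log p\le\sqrt p$. $\square$

**Proof (of Proposition 4.2).** Perform a copy of one longest $p$-run on each of the $n/p$ blocks $[jp+1,jp+p]$. Continue in rounds $\tau=0,1,2,\dots$. In round $\tau$, each agent $x\equiv\tau\pmod p$ in turn calls until he is disabled.

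We claim that at the start of round $\tau$:

- the views and the intervals are invariant under rotation by $p$;
- only agents congruent to $\tau$ modulo $p$ can be enabled.

This is clear for $\tau=0$. The pairs $\{x,x+1\}$ used in one round are disjoint, so by Fact 2.1 they all make the same number of calls. Afterwards the callers are disabled, and only the callees can have become enabled. This proves the claim.

Let $N$ be the first round without calls, which exists by termination. At its start we are at a leaf, so all agents are experts. The computation has at least $\frac np\,(M(p)+N)$ calls. It remains to bound $N$.

Immediate repetitions of a call do not change $L$ or $R$. At the start of round $0$ we have $L(0)\ge1-p$, and each round $\tau<N$ copies $L(\tau)$ to $L(\tau+1)$. So $L(N)\ge1-p$ at the leaf. For $\tau\le N$, let $f(\tau)$ be the value of $R(\tau)-\tau$ at the start of round $\tau$. Since agent $N$ is an expert at the leaf,
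$$n\le N+f(N)+p.\tag{11}$$

$\boxed{\text{Push}}$ Here $f(N)=0$, so $N\ge n-p$.

$\boxed{\text{Push-pull}}$ If $\tau<p$, then agent $\tau$ has not called in an earlier round. So $R(\tau)$ lies in his block and $f(\tau)\le p-1$.

If $\tau\ge p$, then he last called in round $\tau-p$. That round copied $R(\tau-p+1)$ to $R(\tau-p)$. By periodicity,
$$f(\tau)=f(\tau-p+1)+1 .$$
By induction, $f(\tau)\le p-1+\tau/(p-1)$. Now (11) gives $n\le Np/(p-1)+2p$, so $N\ge n(p-1)/p-2p$.

In both modes $N\ge\kappa pn-2p$. By Lemma 4.1, the computation has at least
$$\frac np\Bigl(\tfrac14\,p\log p-2p+\kappa pn-2p\Bigr)=\kappa n^2+\tfrac14\,n\log p-4n$$
calls. $\square$

**Proof (of Lemma 4.3).** A void call changes no set of secrets. Let $\mathbf c^-$ be $\mathbf c$ without its void calls. The remaining calls have the same effects in $\mathbf c^-$ as in $\mathbf c$, and none of them is void.

Whether a call involving $x$ is void is determined by that call and the view of $x$ before it. This is clear for $e_x$. For $e_{x-1}$, note that in the pull mode $x-1$ has just his own secret and the secrets that $x$ had at the previous call $e_{x-1}$, if there was one. Consequently, $\mathbf c\sim_x\mathbf c'$ implies $\mathbf c^-\sim_x(\mathbf c')^-$.

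We show by induction on $\phi$ that any $\mathbf c$ and $\mathbf d$ with $\mathbf c^-=\mathbf d^-$ agree on $\phi$. Atoms and Boolean connectives are immediate. For $K_x\phi$, by symmetry in $\mathbf c$ and $\mathbf d$, it suffices to find for each $\mathbf c'\sim_x\mathbf c$ some $\mathbf d'\sim_x\mathbf d$ with $(\mathbf d')^-=(\mathbf c')^-$.

We have $(\mathbf c')^-\sim_x\mathbf c^-=\mathbf d^-$. Form $\mathbf d'$ by inserting into $(\mathbf c')^-$ the void calls of $\mathbf d$ that involve $x$. Keep their order, and keep their positions relative to the other calls involving $x$.

By induction along $\mathbf d'$, the view of $x$ in each prefix is a prefix of his view in $\mathbf d$. Indeed, each inserted call is void by the second paragraph, so it changes no set of secrets. Each other call therefore has the same effect as in $(\mathbf c')^-$. Hence $\mathbf d'\sim_x\mathbf d$ and $(\mathbf d')^-=(\mathbf c')^-$. $\square$

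**Proof (of Proposition 4.4).** Suppose that a symmetric pull protocol is correct and terminates. No expert is enabled at any node of its computation tree. Otherwise, by Lemma 4.3, he would remain enabled after his call and could repeat it forever.

The root is not a leaf, so by Fact 2.1 every agent with an empty view is enabled. Hence
$$e_{n-1},\ e_{n-2},\ \dots,\ e_1$$
is a node, since each caller has an empty view when his turn comes. After these calls agent $1$ is an expert, and no other agent has $S_1$.

Now let agent $2$ call until he is disabled. He does not obtain $S_1$, because agent $3$ lacks it. Agent $1$ never calls again. So in every continuation the view of agent $2$ stays the same, and he remains disabled and without $S_1$. By termination some continuation reaches a leaf, which contradicts correctness. $\square$
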